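# Nearly Linear Time for Tabular MDPs: From Expanders to Multi-Rate Mirror-Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to solve a known, discounted Markov decision process (MDP) with $S$ states and $A$ actions. The cost of dynamic programming grows polynomially with the effective horizon. Interior point methods avoid this dependence, but run in nearly linear time only when $A$ is polynomially large in $S$. We give an algorithm that finds an $\epsilon$-optimal policy in $S^2A\cdot\mathrm{polylog}\big(SA/((1-\gamma)\epsilon)\big)$ time for every $S$, $A$ and discount factor $\gamma$. Up to logarithmic factors, this is the cost of reading the transition table, and it is optimal. We first use flow conservation and expander decompositions to reduce the MDP to polylogarithmically many structured matrix games. We then develop a multi-rate mirror-prox method that visits each matrix entry at a frequency proportional to its size. The algorithm uses neither linear system solvers nor fast matrix multiplication. Finally, we extend the guarantee to weakly communicating average-reward MDPs.

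## 1 Introduction

Markov decision processes (MDPs) are the standard model for sequential decision making, with uses in inventory control, queueing and robotics (Puterman, 1994). Solving a known MDP is also a basic step in reinforcement learning. For example, a model-based agent estimates the transition probabilities and then plans in the estimated model. With $S$ states and $A$ actions, this model is a table of $S^2A$ numbers, and it is dense whenever the estimate is smoothed or drawn from a Dirichlet posterior. In continuing tasks, the effective horizon $H=1/(1-\gamma)$ can be much larger than $S$.

A *fixed* policy can be evaluated in nearly linear time, with polylogarithmic dependence on $H$ and the accuracy (Cohen et al., 2018). Whether a policy can be *optimized* at the same cost has remained open (see Table 1).

| Method | Running time | Nearly linear when |
|---|---|---|
| Value iteration | $\tilde O(S^2AH)$ | $H=\tilde O(1)$ |
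| Jin et al. (2024) | $\tilde O(S^2A+SAH^2)$ | $H\le\sqrt S$ |
| Lee and Sidford (2014); Sidford et al. (2018) | $\tilde O(S^{2.5}A)$ | $S=\tilde O(1)$ |
| van den Brand et al. (2021, Theorem 1.3) | $\tilde O(S^2A+S^{2.5})$ | $A\ge\sqrt S$ |
| Cohen, Lee and Song (2021); Jiang et al. (2026) | $\tilde O((SA)^{\omega+o(1)})$ | – |
| **Theorem 3 (ours)** | $\tilde O(S^2A)$ | always |
| Lower bound (Chen and Wang, 2017; Proposition 1) | $\Omega(S^2A)$ | |

*Table 1: Time to compute an $\epsilon$-optimal policy from a dense transition table. Here $\omega$ is the matrix multiplication exponent. A recent preprint gives $\omega\le 9/4$ (OpenAI, 2026).*

Existing approaches face three obstacles: (i) value iteration and its variance-reduced versions pay a polynomial in $H$; (ii) Howard's policy iteration can need exponentially many iterations when $\gamma$ is part of the input, even on deterministic MDPs (Zhong and Ye, 2026); and (iii) interior point methods solve general dense linear systems, which costs polynomially more than $S^2$ by current methods. As a result, no nearly linear algorithm was known even for two actions. We resolve this question through the following contributions.

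**Contribution 1.** In Section 3, we show that the error of a near-optimal value function is almost constant, in an $\ell_1$ sense, on every expander contained in a near-optimal occupancy measure. This yields a trust region whose description has size $\tilde O(S)$. We use it to reduce the MDP to $\tilde O(1)$ matrix games.

**Contribution 2.** In Section 4, we give a single-loop method for games between a simplex and a product of simplices. If the rows have bounded $\ell_1$ norm and each meets few of the simplices, its amortized cost per iteration is nearly linear in the *dimension*, however dense the matrix is.

**Contribution 3.** In Section 5, we combine these results to solve every discounted MDP in $\tilde O(S^2A)$ time. We record the matching lower bound and derive the same running time for average-reward MDPs.

## 2 Problem Formulation & Background

A discounted MDP has a set $\mathcal S$ of $S$ states and a set $\mathcal E$ of $N$ state-action pairs. With $A$ actions per state, $N=SA$. A pair $e$ has a state $s_e$, a reward $r_e\in[0,1]$ and a next-state distribution $P(\cdot|e)$. Every state has at least one pair. The discount factor is $\gamma\in[0,1)$, and $H:=1/(1-\gamma)$.

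**Problem 1.** Given the MDP and $\epsilon\in(0,1)$, find a deterministic policy whose value is within $\epsilon$ of optimal at every state.

Time counts operations on real numbers, including $\exp$ and $\ln$. The notation $\tilde O$ hides polylogarithmic factors in $N$, $H$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. Inequalities, products and quotients of vectors are entrywise. We assume $S\ge2$ and $\gamma\ge1/2$, since inspection or value iteration handles the other cases.

**Preprocessing.** We add a sink $\bot$ and write $\mathcal S_+:=\mathcal S\cup\{\bot\}$. Every $h\in\mathbb R^{\mathcal S}$ is extended by $h(\bot)=0$. Set $p_e(v):=\gamma P(v|e)$ and $p_e(\bot):=1-\gamma$. We then make two changes.

1. We move every probability smaller than $\zeta:=\epsilon/(4SH^2)$ to the sink.
2. At each state we add a *teleport* pair with reward $-H$, with $p_e(v)=\gamma/S$ for $v\in\mathcal S$ and $p_e(\bot)=1-\gamma$.

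From now on, $\mathcal E$, $N$ and the optimal value $V^*$ refer to this model, in which $N$ has at most doubled. Teleporting is never optimal, and $0\le V^*\le H$.

**Slacks and flows.** Define $B\in\mathbb R^{\mathcal E\times\mathcal S}$ and the *slack* of $V\in\mathbb R^{\mathcal S}$ by
$$(Bh)_e:=\sum_{v\in\mathcal S_+}p_e(v)\,\big(h(s_e)-h(v)\big),\qquad \Delta(V):=BV-r .$$
A *flow* is a vector $f\ge0$ with $B^\top f=\mathbf 1$, that is, an occupancy measure started from unit mass at each state. Whenever $B^\top f=\mathbf 1$,
$$\langle f,\Delta(V)\rangle=\mathbf 1^\top V-r^\top f. \tag{1}$$
We have $\Delta(V^*)\ge0$, and the flow $f^*$ of an optimal policy satisfies $r^\top f^*=\mathbf 1^\top V^*$. It suffices to make the duality gap (1) small.

**Lemma 1.** Suppose $\Delta(V)\ge0$ and $\langle f,\Delta(V)\rangle\le g$ for a flow $f$. Then $V\ge V^*$, $\mathbf 1^\top(V-V^*)\le g$ and $\langle f,\Delta(V^*)\rangle\le g$. If $g\le\epsilon/(2H)$, then choosing a non-teleport pair of least slack at each state solves Problem 1.

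## 3 Reducing the MDP to Matrix Games

Section 3.1 builds the trust region. Section 3.2 gives an outer algorithm that calls a black-box game solver, and Section 3.3 analyzes it. All proofs are in the supplementary material.

### 3.1 Constructing a Sparse Trust Region

For $f\in\mathbb R_+^{\mathcal E}$, define a matrix $L_f$ and undirected weights on distinct $u,v\in\mathcal S_+$ by
$$(L_fh)(s):=\sum_{e:\,s_e=s}f_e\,(Bh)_e,\qquad w^f_{uv}:=\sum_{e:\,s_e=u}f_e\,p_e(v)+\sum_{e:\,s_e=v}f_e\,p_e(u).$$
In the setting of Lemma 1,
$$\|L_f(V^*-V)\|_1\le\langle f,\Delta(V^*)+\Delta(V)\rangle\le2g. \tag{2}$$
This confines the error $V^*-V$, but through a dense matrix. To obtain a sparse description, we start from a discrete form of the truncation estimate for elliptic equations with $L^1$ data (Boccardo and Gallouët, 1989).

**Lemma 2.** Let $f\ge0$ satisfy $B^\top f\ge0$, and let $h\in\mathbb R^{\mathcal S}$. Let $\bar h:\mathcal S_+\to\mathbb R$ be obtained by clipping $h$ to an interval of length $\tau$. Then
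$$\sum_{\{u,v\}}w^f_{uv}\,(\bar h(u)-\bar h(v))^2\le2\tau\,\|L_fh\|_1 .$$

A *star* is a nonzero vector $D\in\mathbb R_+^{\mathcal S_+}$. It defines the seminorm
$$\mathrm{osc}_D(h):=\min_{c\in\mathbb R}\sum_{v\in\mathcal S_+}D(v)\,|h(v)-c|.$$
We say that $\varphi\in\mathbb R_+^{\mathcal E}$ *carries* $D$ if $\mathrm{osc}_D(h)\le\|L_fh\|_1$ for all $h$ and all $f\ge\varphi$ with $B^\top f\ge0$. In that case, for $\sigma>0$, every $\varphi'\ge\sigma\varphi$ carries $\sigma D$.

A simple graph $Q$ without isolated vertices is a *$\lambda$-expander* if, for every real function $z$ on its vertices,
$$\sum_{uv\in Q}(z_u-z_v)^2\ge\lambda\min_c\sum_v\deg_Q(v)(z_v-c)^2.$$
We fix the value $\lambda=1/\mathrm{polylog}(S)\le1$ from Appendix D and set $K_0:=8(1+2\ln(S+1))/\lambda$.

**Lemma 3.** Let $Q$ be a $\lambda$-expander on a subset of $\mathcal S_+$, with $w^\varphi_{uv}\ge w_0>0$ on all its edges. Then $\varphi$ carries the star $D(v)=w_0\deg_Q(v)/K_0$.

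A *route* for a pair $e$ assigns to each $v\ne s_e$ with $p_e(v)>0$ a star $D_{e,v}$ that is positive at both $s_e$ and $v$. Its *length* is
$$\ell_e:=\sum_{v\ne s_e:\ p_e(v)>0}p_e(v)\left(\frac1{D_{e,v}(s_e)}+\frac1{D_{e,v}(v)}\right).$$
An expander decomposition provides routes that are short on average.

**Lemma 4.** Suppose the nonzero entries of $\varphi\in\mathbb R_+^{\mathcal E}$ are within a factor $\Gamma$ of each other, where $\log\Gamma=\tilde O(1)$. There is a number $K=\tilde O(1)$, with $K\ge 3K_0$ and depending on $\varphi$ only through $\Gamma$, for which the following holds. In $\tilde O(NS)$ time and with probability at least $1-\delta$, a procedure $\texttt{Decompose}(\varphi)$ returns stars carried by $\varphi$ and routes for all $e$ with $\varphi_e>0$. Each vertex lies in the support of at most $K$ of these stars, and $\sum_e\varphi_e\ell_e\le KS$.

### 3.2 Algorithm Design

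We use the parameters
$$g_0:=2SH^2,\qquad \Pi:=\lceil\log_{4/3}(2Hg_0/\epsilon)\rceil,\qquad \Gamma:=3^{\Pi}(2H+g_0),$$
$$J:=\lfloor\log_2N\rfloor+1,\qquad R:=2880\,J^2KS=\tilde O(S),$$
where $K$ comes from Lemma 4 with this $\Gamma$.

A *$g$-certificate* consists of a vector $V$, a family $\mathcal D$ of stars, and a route for every pair that uses at most $K$ stars of $\mathcal D$. Writing $\Delta=\Delta(V)$, we require:

- **(C1)** $\Delta_e>0$ and $g\,\ell_e\le R\,\Delta_e$ for all $e$.
- **(C2)** Some flow $f$ carries every star of $\mathcal D$ and has $\langle f,\Delta\rangle\le g$.

The flow in (C2) appears only in the analysis. A certificate defines a trust region and a rescaled matrix,
$$\mathcal H:=\{h:\mathrm{osc}_D(h)\le1\ \text{for all }D\in\mathcal D\},\qquad (Mh)_e:=g\,(Bh)_e/\Delta_e .$$
Thus $\mathbf 1+Mh=\Delta(V+gh)/\Delta$. For a nonempty set $\mathcal U\subseteq\mathcal E$ and $\theta\in[0,1]^{\mathcal U}$, extended by zero to $\mathcal E$, let
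$$\mathcal L(h,\theta;x):=\mathbf 1^\top h-\frac{\mathbf 1^\top\theta}{5|\mathcal U|}-\langle x,\ \mathbf 1+Mh-12J\theta\rangle .$$
This is the Lagrangian of the MDP's linear program, with a bonus for enlarging the slacks in $\mathcal U$.

**Problem 2.** Given a certificate and $\mathcal U$, find $\hat h\in\mathbb R^{\mathcal S}$, $\hat\theta\in[0,1]^{\mathcal U}$ and $\hat x\in\mathbb R_+^{\mathcal E}$ such that
$$\mathcal L(\hat h,\hat\theta;x)-\mathcal L(h,\theta;\hat x)\le\tfrac1{80}, \tag{3}$$
$$\mathcal L(0,\hat\theta;\hat x)-\mathcal L(0,\theta;\hat x)\le\tfrac1{80} \tag{4}$$
for all $h\in3\mathcal H$, $\theta\in[0,1]^{\mathcal U}$ and $x\ge0$ with $\|x\|_1\le2$.

> **Algorithm 1: Gap reduction for MDPs**
>
> Start from the $g_0$-certificate of Lemma 5. Repeat the following phase $\Pi$ times.
>
> 1. Set $\mathcal U=\mathcal E$ and $\Delta=\Delta(V)$.
> 2. While $\mathcal U\neq\emptyset$, run a round:
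>    - Solve Problem 2 and record $V'=V+g\hat h$.
>    - Set $\mathcal U_1=\{e\in\mathcal U:\hat\theta_e\ge1/2\}$ and $\mathcal U_2=\{e\in\mathcal U:\hat x_e\ge1/(120J|\mathcal U|)\}$.
>    - Set $\varphi_e=g/(240J^2|\mathcal U|\Delta_e)$ on $\mathcal U_2$ and $\varphi_e=0$ elsewhere.
>    - Run $\texttt{Decompose}(\varphi)$ and record its stars. *Accept* the new route of $e\in\mathcal U_2$ if its length is at most $R\Delta_e/(3g)$.
>    - Remove $\mathcal U_1$ and all pairs with an accepted route from $\mathcal U$.
> 3. Divide every star of $\mathcal D$ by 3. Then add the recorded stars and install the accepted routes.
> 4. Replace $V$ by $\frac12V+\frac12\,\mathrm{average}(V')$, and $g$ by $\frac34g$.
>
> Return the policy of Lemma 1.

**Algorithmic details.** The certificate stays fixed during step 2. Each round finds a value vector with a smaller gap, and also helps to restore (C1). For most pairs in $\mathcal U$, the game either produces a large slack or sends substantial flow through the pair. In the first case, the old route remains good enough. In the second, Lemma 4 usually supplies a short new route.

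Condition (C1) plays the role of the leverage-score weights of Lee and Sidford (2014), in that it makes $R$ scale with $S$ instead of $N$. Jiang et al. (2026) also combine logarithmically many long steps with a first-order inner method, in a different scheme for general linear programs.

### 3.3 Theoretical Analysis

The teleport pairs provide the starting point.

**Lemma 5.** There is an explicit $g_0$-certificate with $V=H^2\mathbf 1$, two stars and $\Delta(V)\ge\mathbf 1$.

Next, we describe what one round achieves.

**Lemma 6.** Consider a round run on a $g$-certificate, with $f$ as in (C2). Then:

1. $|\mathcal U_1\cup\mathcal U_2|\ge\frac34|\mathcal U|$.
2. $\Delta(V')\ge(6J\,\mathbf 1_{\mathcal U_1}-\frac14)\,\Delta$.
3. Some $f'\in\mathbb R^{\mathcal E}$ satisfies $B^\top f'=\mathbf 1$, $\ f'\ge2J\varphi-\frac14f$ and $\mathbf 1^\top V'-r^\top f'\le g/2$.

Averaging with the old pair $(V,f)$ removes the small infeasibilities in parts 2 and 3. This gives the guarantee for the outer loop.

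**Theorem 1.** Suppose all calls to $\texttt{Decompose}$ succeed. Then each phase of Algorithm 1 has at most $J$ rounds and turns a $g$-certificate into a $\frac34g$-certificate. The returned policy solves Problem 1. Throughout, the supports of the stars have total size $\tilde O(S)$, and their nonzero entries lie between $1/\mathrm{poly}(NH/\epsilon)$ and $\mathrm{poly}(NH/\epsilon)$.

It remains to solve Problem 2. Its payoffs have scale $R=\tilde O(S)$, so mirror-prox needs $\tilde O(S)$ iterations. We can therefore afford only $\tilde O(N)$ time per iteration, whereas a full matrix-vector product costs $NS$.

## 4 From Mirror-Prox to Multi-Rate Mirror-Prox

We first define the class of games, then the regularizer, and finally the algorithm. The notation of this section is independent of the MDP.

Let $C\in\mathbb R^{m\times d}$ have its columns partitioned into blocks. Let $\Omega$ be the set of points $z=(x,y)$ in which $x\in\mathbb R^m$ and every block $y_j$ of $y\in\mathbb R^d$ are probability vectors. The payoff is $\Phi(x,y)=x^\top Cy+b^\top x+c^\top y$, for given vectors $b$ and $c$.

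**Problem 3.** Suppose each row of $C$ has $\ell_1$ norm at most $G$ and has nonzero entries in at most $k$ blocks. Find $(\hat x,\hat y)\in\Omega$ with $\Phi(x,\hat y)-\Phi(\hat x,y)\le\eta$ for all $(x,y)\in\Omega$.

Let $I_j$ be the set of rows with a nonzero entry in block $j$, and let $X_j(x):=\sum_{i\in I_j}x_i$. Blocks with $I_j=\emptyset$ can be optimized separately, so we assume there are none. With $n:=m+d+1$, $\vartheta:=8\ln n$ and $\kappa:=4k\vartheta^2$, define
$$\psi(x,y):=\kappa\,\mathrm{ent}(x)+\sum_jX_j(x)\,\mathrm{ent}(y_j),\qquad \mathrm{ent}(y):=\sum_iy_i\ln y_i .$$
This is an entropic version of the regularizer of Sherman (2017a). Let $\Psi(z',z):=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle$, and let $z_0$ be uniform on every simplex. The next lemma gives relative Lipschitzness in the sense of Cohen, Sidford and Tian (2021). Its constant depends only on the *largest entry* of the matrix.

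**Lemma 7.** We have $\Psi\ge0$ and $\Psi(\cdot,z_0)\le2\kappa\ln n$ on $\Omega$. Let $C'$ be supported on the nonzero positions of $C$, with entries at most $\beta$ in absolute value, and let $F'(x,y):=(-C'y,\,C'^\top x)$. Then for all strictly positive $a,z,a'\in\Omega$,
$$\langle F'(z)-F'(a),\,z-a'\rangle\le7\beta\,\big(\Psi(z,a)+\Psi(a',z)\big).$$

The map $\nabla\psi$ can be inverted by a contracting sequence of softmax updates.

**Lemma 8.** Given $q\in\mathbb R^{m+d}$ and $\nu\in(0,1)$, a procedure $\texttt{Mirror}(q)$ takes $O((km+d)\log(kn/\nu))$ time and returns a strictly positive $z\in\Omega$ with $|\langle\nabla\psi(z)-q,\,z'-z''\rangle|\le\nu$ for all $z',z''\in\Omega$.

Fix $T=2^{I}$ and write $C=\sum_{l=0}^IC_l$. For $l<I$, the matrix $C_l$ holds the entries with absolute value in $(G2^{-l-1},G2^{-l}]$, and $C_I$ holds the rest. Set
$$F_l(x,y):=(-C_ly,\,C_l^\top x),\qquad F_*:=(-b,c),\qquad \beta_l:=7G\,2^{-l}.$$

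> **Algorithm 2: Multi-rate mirror-prox**
>
> Set the anchors $a_0=\dots=a_I=z_0$. For $t=1,\dots,T$:
>
> 1. Set $z_t=\texttt{Mirror}\Big(\big[\sum_l(\beta_l\nabla\psi(a_l)-F_l(a_l))-F_*\big]\big/\sum_l\beta_l\Big)$.
> 2. For each $l$ such that $2^l$ divides $t$, update
> $$a_l\leftarrow\texttt{Mirror}\Big(2^{-l}\sum_{t-2^l<t'\le t}\Big[\nabla\psi(z_{t'})-\frac{F_l(z_{t'})-F_l(a_l)}{\beta_l}\Big]\Big).$$
>
> Return $\frac1T\sum_{t=1}^Tz_t$.

For $l<I$, the matrix $C_l$ has at most $2^{l+1}$ entries per row. Since $F_l$ is linear, it is applied only twice every $2^l$ iterations. Every such level therefore has the same amortized cost.

**Theorem 2.** For suitable $T$ and $\nu$, Algorithm 2 solves Problem 3 in time
$$\big(\mathrm{nnz}(C)+k^2(m+d)(1+G/\eta)\big)\cdot\mathrm{polylog}\big(kn(1+G/\eta)\big),$$
where $\mathrm{nnz}(C)$ is the number of nonzero entries of $C$.

**Comparison to prior work.** Mirror-prox (Nemirovski, 2004) covers a single block, and Sherman (2017a) covers blocks of size two. Both pay $\mathrm{nnz}(C)$ per iteration. Carmon et al. (2019, 2020) reduce this cost for a single block by sampling. Evaluating different parts of an operator at different rates is the idea of sliding, which Lan and Ouyang (2021) developed for mirror-prox with two parts. Anchors formed from averaged mirror images appear in Alacaoglu and Malitsky (2022). Algorithm 2 runs logarithmically many rates in one loop, and their overheads add instead of multiplying.

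## 5 Instantiating the Algorithm

The stars overlap, so $\mathcal H$ is not a product of $\ell_1$ balls. We give each star its own variables and enforce consistency between them with extra rows. To describe the consistent choices, we express Lipschitz functions in a sparse dictionary. This is the dual form of the cost approximators used for transshipment (Sherman, 2017b; Rozhoň et al., 2022). We prove it using ball carving (Awerbuch and Peleg, 1990) and partitions of unity (cf. Lee and Naor, 2005).

**Lemma 9.** Let $\mathrm{dist}$ be a given metric on $\tilde O(S)$ points, whose nonzero distances are within a factor $\exp(\tilde O(1))$ of each other. In $\tilde O(S^2)$ time, we can build a matrix $Z$, with one row $Z_v$ per point, such that:

1. Each row has $\tilde O(1)$ nonzero entries, and no column is zero.
2. $\|Z_v-Z_{v'}\|_1\le\tilde O(1)\,\mathrm{dist}(v,v')$.
3. Every 1-Lipschitz function equals $Zw$ plus a constant, for some $w$ with $\|w\|_\infty\le1$.

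**Lemma 10.** Each instance of Problem 2 in Algorithm 1 reduces, in $\tilde O(NS)$ time, to an instance of Problem 3 with $m,d=\tilde O(N)$, $\mathrm{nnz}(C)=\tilde O(NS)$, $k=\tilde O(1)$, $G=\tilde O(S)$ and $\eta=1/80$.

By Lemma 10 and Theorem 2, each game costs $\tilde O(NS)$ time. By Theorem 1, there are at most $\Pi J=\tilde O(1)$ rounds. Running each call to $\texttt{Decompose}$ with failure probability $\delta/(\Pi J)$ proves the main result.

**Theorem 3.** With probability at least $1-\delta$, Algorithm 1, using Algorithm 2 as its game solver, returns an $\epsilon$-optimal policy in time
$$NS\cdot\mathrm{polylog}\left(\frac{N}{(1-\gamma)\,\epsilon\,\delta}\right).$$
With $A$ actions per state, this is $\tilde O(S^2A)$.

Chen and Wang (2017) proved an $\Omega(S^2A)$ lower bound for MDPs given as tables. We include a short version for completeness.

**Proposition 1.** Let $S$ be divisible by 4, $A\ge2$, $\gamma=1/2$ and $\epsilon=1/S$. Any algorithm that solves Problem 1 with probability at least $2/3$ reads $\Omega(S^2A)$ entries of the transition table on some instance.

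Since the dependence on $H$ is polylogarithmic, the usual reduction from average to discounted reward is essentially free.

**Corollary 1.** Suppose $\rho^*\in\mathbb R$ and $b^*\in\mathbb R^{\mathcal S}$ satisfy $\rho^*+b^*(s)=\max_{e:s_e=s}\{r_e+\sum_vP(v|e)b^*(v)\}$ in the input MDP. Such a pair exists in every weakly communicating MDP. Given $H_0\ge\max\{1,\max b^*-\min b^*\}$, we can find a policy with average reward at least $\rho^*-\epsilon$ from every state. This takes $NS\cdot\mathrm{polylog}(NH_0/(\epsilon\delta))$ time and succeeds with probability at least $1-\delta$.

**Comparison to prior work.** Theorem 3 removes the $S^{2.5}$ term of van den Brand et al. (2021) and the $SAH^2$ term of Jin et al. (2024). For a constant number of actions, it improves $S^{\omega+o(1)}$ to $\tilde O(S^2)$. Summarizing dense expanders by their averages is familiar from Laplacian sketching (Jambulapati and Sidford, 2018). There the guarantee is probabilistic and holds for one vector at a time. Lemma 3 holds for all vectors at once, which allows its use inside a game.

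## 6 Conclusion

We showed that a discounted MDP can be solved to high accuracy in time nearly linear in the size of its transition table, for any number of actions and any horizon. This determines the complexity of the tabular problem up to logarithmic factors in the arithmetic model. We have not optimized these factors, and we make no claim of practical speed. For sparse MDPs, the bound $\tilde O(NS)$ exceeds the number of nonzero transitions. Matching that number, and analyzing the algorithm in finite precision, are natural next steps.

---

# Supplementary Material

## A Proofs for the Reduction

### A.1 Proof of Lemma 1

For a deterministic policy $\pi$, let $p_\pi$ be its transition matrix on $\mathcal S$ and let $\Delta_\pi(V)$ list the slacks of its pairs. Then
$$V-V^\pi=(I-p_\pi)^{-1}\Delta_\pi(V),$$
where $(I-p_\pi)^{-1}$ is nonnegative with row sums at most $H$. Hence $V\ge V^*$. By (1) and $\Delta(V^*)\ge0$,
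$$r^\top f\le\mathbf 1^\top V^*\le\mathbf 1^\top V\le r^\top f+g,$$
which gives the next two claims.

An optimal pair $e$ at a state $s$ has slack $(B(V-V^*))_e\le(V-V^*)(s)\le g$. The chosen policy therefore has slacks at most $g$, so $V^\pi\ge V-Hg\ge V^*-\epsilon/2$.

Finally, let $\pi$ be any policy without teleports, with value $V_{\rm in}^\pi$ in the input MDP. Then
$$V^\pi_{\rm in}-V^\pi=(I-p_\pi)^{-1}(\gamma P_\pi-p_\pi)V^\pi_{\rm in}$$
has entries in $[0,S\zeta H^2]=[0,\epsilon/4]$. The chosen policy thus loses at most $3\epsilon/4$ in the input MDP. ∎

### A.2 Proof of Lemma 2

Define $\phi:\mathbb R\to\mathbb R$ by $\phi(0)=0$ and $\phi'(a)=\mathrm{clip}(a)-\mathrm{clip}(0)$. Then $\phi$ is convex and nonnegative, $|\phi'|\le\tau$, and $\phi'$ is 1-Lipschitz. Every convex function with a 1-Lipschitz derivative satisfies
$$\tfrac12(\phi'(a)-\phi'(a'))^2\le\phi'(a)(a-a')-(\phi(a)-\phi(a')).$$
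Take $a=h(s_e)$ and $a'=h(v)$, multiply by $f_ep_e(v)$, and sum over $e$ and $v\in\mathcal S_+$. Since $\phi(h(\bot))=0$, we obtain
$$\tfrac12\sum_{\{u,v\}}w^f_{uv}(\bar h(u)-\bar h(v))^2\le\langle\phi'(h),L_fh\rangle-\langle B^\top f,\phi(h)\rangle\le\tau\|L_fh\|_1.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $h$ and $f\ge\varphi$ with $B^\top f\ge0$. Measure sets of vertices by their total degree in $Q$, written $\mathrm{vol}$. Let $c$ be a median of $h$ under this measure.

For $\tau>0$, let $z:=\min\{(h-c)_+,\tau\}$. It vanishes on at least half of the volume, so Cauchy–Schwarz gives
$$\min_{c'}\sum_v\deg_Q(v)(z_v-c')^2\ge\tfrac12\sum_v\deg_Q(v)z_v^2.$$
Expansion, $w^f\ge w^\varphi$ and Lemma 2 now give
$$\tau^2\,\mathrm{vol}\{h\ge c+\tau\}\le\sum_v\deg_Q(v)z_v^2\le\frac2\lambda\sum_{uv\in Q}(z_u-z_v)^2\le\frac{4\tau\|L_fh\|_1}{\lambda w_0}.$$
List the vertices with $h>c$ as $v_1,v_2,\dots$ in decreasing order of $h$, and let $m_i:=\mathrm{vol}\{v_1,\dots,v_i\}$. Taking $\tau=h(v_i)-c$ shows that $w_0(h(v_i)-c)\le4\|L_fh\|_1/(\lambda m_i)$.

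The $m_i$ are increasing positive integers bounded by $(S+1)^2$. Comparison with the harmonic series gives $\sum_i\deg_Q(v_i)/m_i\le1+2\ln(S+1)$. Treating the vertices with $h<c$ in the same way yields
$$\sum_vw_0\deg_Q(v)|h(v)-c|\le K_0\|L_fh\|_1.\qquad∎$$

### A.4 Proof of Lemma 4

Compute $w^\varphi$. Its nonzero entries are within a factor $N\Gamma/\zeta$ of each other. They therefore fall into $\tilde O(1)$ classes $[w_0,2w_0)$, with $w_0$ a power of two.

Apply Lemma 11 to the simple graph formed by each class. This partitions all edges into $\lambda$-expanders, with each vertex in at most $k_0=\tilde O(1)$ of them. For each expander $Q$, output the star $D_Q$ of Lemma 3. For $\varphi_e>0$, let $D_{e,v}$ be the star of the expander containing the edge $\{s_e,v\}$.

Each vertex $u$ of $Q$ meets exactly $\deg_Q(u)$ of its edges, and their weights are below $2w_0$. Hence
$$\sum_e\varphi_e\ell_e=\sum_Q\sum_{uv\in Q}w^\varphi_{uv}\left(\frac1{D_Q(u)}+\frac1{D_Q(v)}\right)\le2K_0\sum_Q|\mathrm{supp}\,D_Q|\le2K_0k_0(S+1).$$
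Take $K:=3K_0k_0$. The graph has $O(S^2)$ edges, so the total time is $\tilde O(NS)$. ∎

### A.5 Proof of Lemma 5

Let $f$ equal $H$ on the teleport pairs and zero elsewhere. Then $B^\top f=(H-\gamma H)\mathbf 1=\mathbf 1$.

At $V=H^2\mathbf 1$, we have $\Delta_e=H^2p_e(\bot)-r_e$. Since $p_e(\bot)\ge1/H$ and $H\ge2$, it follows that $\Delta_e\ge H^2p_e(\bot)/2\ge1$. Teleport pairs have slack $2H$, so $\langle f,\Delta\rangle=g_0$.

For distinct $u,v\in\mathcal S$, we have $w^f_{uv}=2\gamma H/S\ge H/S$ and $w^f_{u\bot}=1$. The complete graph on $\mathcal S$ and the graph joining $\bot$ to every state are both 1-expanders. By Lemma 3, $f$ carries a star that is at least $H/(2K_0)$ on $\mathcal S$, and a star that is at least $1/K_0$ on $\mathcal S_+$.

Route transitions to $\bot$ through the second star and all others through the first. Then
$$\ell_e\le4K_0/H+2K_0\,p_e(\bot)\le6K_0\,p_e(\bot),$$
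so $g_0\ell_e/\Delta_e\le24K_0S\le R$. ∎

### A.6 Proof of Lemma 6

*Part 1.* The coefficient of $\theta_e$ in $\mathcal L(0,\theta;\hat x)$ is $12J\hat x_e-1/(5|\mathcal U|)$. For $e\in\mathcal U\setminus(\mathcal U_1\cup\mathcal U_2)$, it is below $-1/(10|\mathcal U|)$, and $\hat\theta_e<1/2$. Raising $\hat\theta_e$ to 1 lowers $\mathcal L$ by at least $1/(20|\mathcal U|)$. By (4), there are at most $|\mathcal U|/4$ such pairs.

*Part 2.* Define
$$h^*:=(V^*-V)/g,\qquad x^*:=f^*\Delta/g,\qquad \hat f:=g\hat x/\Delta .$$
By (C2), $\mathcal H$ contains every $h$ with $\|L_fh\|_1\le1$. Thus $h^*\in2\mathcal H$ by (2). By (1) and Lemma 1, $\|x^*\|_1=-\mathbf 1^\top h^*\le1$. Moreover, for all $h$,
$$\langle x^*,Mh\rangle=\mathbf 1^\top h,\qquad \langle\hat x,Mh\rangle=\langle h,B^\top\hat f\rangle,\qquad \mathbf 1+Mh^*\ge0.$$
Let $h\in\mathcal H$, and let $x\ge0$ have $\|x\|_1\le1$. The relations above give
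$$\mathcal L(\hat h,\hat\theta;x^*+x)\ge\mathbf 1^\top h^*-\tfrac15+\langle x,\ 12J\hat\theta-\mathbf 1-M\hat h\rangle,$$
$$\mathcal L(h^*+h,0;\hat x)\le\mathbf 1^\top h^*+\langle h,\ \mathbf 1-B^\top\hat f\rangle .$$
Both comparison points are allowed in (3), so
$$\langle x,\ 12J\hat\theta-\mathbf 1-M\hat h\rangle-\langle h,\ \mathbf 1-B^\top\hat f\rangle\le\tfrac15+\tfrac1{80}\le\tfrac14. \tag{5}$$
Take $h=0$ and let $x$ range over the coordinate vectors. This gives $\Delta(V')/\Delta\ge12J\hat\theta-\frac14$, which proves part 2.

*Part 3.* The flow $f$ has mass at least 1 at each state. Hence $L_f$ is a positive diagonal matrix times $I-p_\pi$ for a randomized policy $\pi$, and so it is invertible. Each column of $L_f^{-1}$ lies in $\mathcal H$, as does its negative. By (5) with $x=0$,
$$\alpha:=L_f^{-\top}(\mathbf 1-B^\top\hat f)\quad\text{satisfies}\quad\|\alpha\|_\infty\le\tfrac14.$$
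Set $f'_e:=\hat f_e+\alpha(s_e)f_e$. Then $B^\top f'=B^\top\hat f+L_f^\top\alpha=\mathbf 1$. The definition of $\mathcal U_2$ gives $\hat f\ge2J\varphi$, so $f'\ge2J\varphi-f/4$.

Finally, (3) with $x=0$, $h=0$ and $\theta=0$ gives $\mathbf 1^\top\hat h+\|\hat x\|_1\le1/4$. By (1),
$$\mathbf 1^\top V'-r^\top f'=g\,\mathbf 1^\top\hat h+\langle f',\Delta\rangle\le g\,(\mathbf 1^\top\hat h+\|\hat x\|_1)+\tfrac14\langle f,\Delta\rangle\le g/2.\qquad∎$$

### A.7 Proof of Theorem 1

We argue by induction on the phases. We also show that a phase shrinks each slack by a factor of at most 3. Together with Lemmas 1 and 5, this keeps all slacks in $[3^{-\Pi},2H+g_0]$. Hence every call to $\texttt{Decompose}$ meets the hypothesis of Lemma 4.

*Number of rounds.* By Lemma 4, the new routes of a round satisfy
$$\sum_{e\in\mathcal U_2}g\ell_e/\Delta_e\le240J^2KS\,|\mathcal U|=R\,|\mathcal U|/12.$$
So at most $|\mathcal U|/4$ of them are rejected. By part 1 of Lemma 6, the round removes at least half of $\mathcal U$. The phase therefore has $J'$ rounds, with $1\le J'\le J$.

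*The new gap.* Let $V^+$ and $g^+=\frac34g$ be the updated quantities. Let $f^+:=\frac12f+\frac12\,\mathrm{average}(f')$, with one vector $f'$ from Lemma 6 for each round. Then $B^\top f^+=\mathbf 1$ and
$$f^+\ge\tfrac38f+\sum_{\rm rounds}\varphi,\qquad \Delta(V^+)\ge\Big(\tfrac38+3\sum_{\rm rounds}\mathbf 1_{\mathcal U_1}\Big)\Delta,\qquad \mathbf 1^\top V^+-r^\top f^+\le g^+ .$$
In particular, $\Delta(V^+)\ge\Delta/3$. The flow $f^+$ dominates $f/3$ and each $\varphi$, so it carries both the rescaled stars and the new ones. This proves (C2).

*Route lengths.* If $e$ has an accepted route, then $g^+\ell_e\le R\Delta_e/3\le R\,\Delta(V^+)_e$. Otherwise $e$ belonged to some $\mathcal U_1$. Its route length has tripled, and its slack has at least tripled. This proves (C1). All stars on a new route contain $s_e$ and come from one call to $\texttt{Decompose}$, so there are at most $K$ of them.

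*Output and size.* After $\Pi$ phases, $g\le\epsilon/(2H)$, and Lemma 1 applies. The supports have total size at most $(2+\Pi JK)(S+1)=\tilde O(S)$. The quantities $g$, $\Delta_e$, $\zeta$ and $3^{\Pi}$ are polynomially bounded above and below. The same then holds for the nonzero entries of $\varphi$, of $w^\varphi$ and of the stars. ∎

## B Proofs for the Game Solver

### B.1 Proof of Lemma 7

For two points $(x,y),(x',y')\in\Omega$, write $X_j=X_j(x)$, $X'_j=X_j(x')$ and
$$u_j:=\big\|(\sqrt{x'}-\sqrt x)_{I_j}\big\|_2,\qquad v_j:=\big\|\sqrt{y'_j}-\sqrt{y_j}\big\|_2\le\sqrt2 .$$
The KL divergence dominates the squared distance between square roots, and each row lies in at most $k$ sets $I_j$. Hence $\sum_ju_j^2\le k\,\mathrm{KL}(x'\|x)$ and $v_j^2\le\mathrm{KL}(y_j'\|y_j)$.

The triangle inequality gives $|\sqrt{X_j'}-\sqrt{X_j}|\le u_j$. By Cauchy–Schwarz,
$$\|(x'-x)_{I_j}\|_1\le u_j\big(2\sqrt{X_j}+u_j\big),\qquad \|y'_j-y_j\|_1\le2v_j. \tag{6}$$

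*Entropy is Lipschitz in square roots.* A nonnegative vector $\pi$ with at most $n$ entries and total mass at most 1 satisfies
$$\sum_i\pi_i\ln^2\pi_i\le9\ln^2n. \tag{7}$$
Indeed, the entries above $n^{-2}$ contribute at most $4\ln^2n$ in total. Each remaining entry contributes at most $4n^{-2}\ln^2n$, because $a\ln^2a$ increases on $[0,e^{-2}]$ and $n\ge3$.

By (7), the gradient of $\xi\mapsto\sum_i\xi_i^2\ln\xi_i^2$ has norm at most $6\ln n+2\le\vartheta$ on the Euclidean unit ball. Therefore $|\mathrm{ent}(y'_j)-\mathrm{ent}(y_j)|\le\vartheta v_j$.

*Bounds on the divergence.* Expanding the definition gives
$$\Psi\big((x',y'),(x,y)\big)=\kappa\,\mathrm{KL}(x'\|x)+\sum_j\Big[X_j\,\mathrm{KL}(y_j'\|y_j)+(X_j'-X_j)\big(\mathrm{ent}(y'_j)-\mathrm{ent}(y_j)\big)\Big].$$
When $(x,y)=z_0$, this is at most $(\kappa+2k)\ln n\le2\kappa\ln n$. In general, (6) bounds the last product in absolute value by
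$$\vartheta v_ju_j\big(2\sqrt{X_j}+u_j\big)\le\tfrac12X_jv_j^2+3\vartheta^2u_j^2 .$$
Hence $\Psi\ge\sum_j(\vartheta^2u_j^2+\frac12X_jv_j^2)$. Since $\max\{X_j,X_j'\}\le2X_j+2u_j^2$ and $v_j^2\le2$,
$$\Psi\big((x',y'),(x,y)\big)\ge\sum_j\Big(u_j^2+\tfrac14\max\{X_j,X_j'\}\,v_j^2\Big). \tag{8}$$
The right-hand side is symmetric in the two points.

*Relative Lipschitzness.* Write $z=(x,y)$, $a=(x_a,y_a)$ and $a'=(x_{a'},y_{a'})$. Let $u_j,v_j$ refer to the pair $(z,a)$, and let $u_j',v_j'$ refer to $(z,a')$. The inner product to be bounded equals
$$(x-x_a)^\top C'(y-y_{a'})-(x-x_{a'})^\top C'(y-y_a).$$
By (6), the first term is at most
$$\beta\sum_j2v_j'u_j\big(2\sqrt{X_j(x)}+u_j\big)\le\beta\sum_j\big(7u_j^2+X_j(x)\,v_j'^2\big).$$
Likewise, the second is at most $\beta\sum_j(7u_j'^2+X_j(x)\,v_j^2)$ in absolute value. Adding these bounds and applying (8) to both pairs proves the claim. ∎

### B.2 Proof of Lemma 8

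Let $q_x$ and $q_j$ be the parts of $q$ corresponding to $x$ and $y_j$. For $\sigma\in\mathbb R^m$, define
$$x(\sigma):=\mathrm{softmax}\Big(\frac{q_x-\sigma}\kappa\Big),\qquad y_j(\sigma):=\mathrm{softmax}\Big(\frac{q_j}{X_j(x(\sigma))}\Big),\qquad \sigma_i^+:=\sum_{j:\,i\in I_j}\mathrm{ent}(y_j(\sigma)).$$
At $z=(x(\sigma),y(\sigma))$, the vector $\nabla\psi(z)-q$ equals $(\sigma^+-\sigma,0)$, up to a constant on each simplex. It therefore suffices to find $\sigma$ with $\|\sigma^+-\sigma\|_\infty\le\nu/2$.

A change of size $\tau$ in $\sigma$, in the sup norm, changes each $\ln x_i$ by at most $2\tau/\kappa$. The same then holds for each $\ln X_j$. The derivative of $\mathrm{ent}(y_j)$ with respect to $\ln X_j$ is minus the variance of $\ln y_j$ under $y_j$. By (7), its absolute value is at most $\vartheta^2$.

Thus $\sigma\mapsto\sigma^+$ contracts the sup norm by the factor $2k\vartheta^2/\kappa=1/2$. At $\sigma=0$, we have $\|\sigma^+-\sigma\|_\infty\le k\ln n$. So $O(\log(kn/\nu))$ iterations suffice, and each costs $O(km+d)$. ∎

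### B.3 Proof of Theorem 2

Fix $z=(x,y)\in\Omega$. We use the identity
$$\langle\nabla\psi(a)-\nabla\psi(z'),\,z'-z\rangle=\Psi(z,a)-\Psi(z,z')-\Psi(z',a).$$
Together with Lemma 8, step 1 gives
$$\Big\langle F_*+\sum_lF_l(a_l),\,z_t-z\Big\rangle\le\sum_l\beta_l\big[\Psi(z,a_l)-\Psi(z,z_t)-\Psi(z_t,a_l)+\nu\big]. \tag{9}$$

Fix a level $l$ and one of its epochs of $2^l$ iterations. Let $a$ be the anchor during this epoch, and let $a'$ be the next one. With sums over the epoch, step 2 gives in the same way
$$\sum_t\langle F_l(z_t)-F_l(a),\,a'-z\rangle\le\beta_l\sum_t\big[\Psi(z,z_t)-\Psi(z,a')-\Psi(a',z_t)+\nu\big].$$
By Lemma 7, $\langle F_l(z_t)-F_l(a),z_t-a'\rangle\le\beta_l[\Psi(z_t,a)+\Psi(a',z_t)]$. Adding these bounds,
$$\sum_t\langle F_l(z_t)-F_l(a),\,z_t-z\rangle\le\beta_l\sum_t\big[\Psi(z,z_t)-\Psi(z,a')+\Psi(z_t,a)+\nu\big]. \tag{10}$$

Now sum (9) over all $t$, and (10) over all levels and epochs. Every divergence involving $z_t$ cancels. Each epoch leaves $7G[\Psi(z,a)-\Psi(z,a')]$, and these terms telescope within each level. With $F:=F_*+\sum_lF_l$ and $\sum_l\beta_l\le14G$, we get
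$$\sum_{t=1}^T\langle F(z_t),z_t-z\rangle\le14G(I+1)\kappa\ln n+28GT\nu .$$
For $z_t=(x_t,y_t)$, we have $\langle F(z_t),z_t-z\rangle=\Phi(x,y_t)-\Phi(x_t,y)$. The averaged point therefore solves Problem 3 when $\nu\le\eta/(56G)$ and $T\ge28G(I+1)\kappa\ln n/\eta$. This holds for some $T=2^I$ of order $k(1+G/\eta)$, up to logarithmic factors.

For the running time, store $F_l(a_l)$ and $\nabla\psi(a_l)$ for each level, along with the running sums of $z_t$ and $\nabla\psi(z_t)$. An epoch then requires two applications of $F_l$. A level $l<I$ costs $O((T/2^l)(2^lm+d))=O(T(m+d))$ in total. Level $I$ has one epoch and costs $O(\mathrm{nnz}(C)+m+d)$. There are at most $3T$ calls to $\texttt{Mirror}$, and the remaining work is $O((I+k)(m+d))$ per iteration. ∎

## C Proofs for the Final Algorithm

### C.1 Proof of Lemma 9

Let $n$ be the number of points, and set $\chi:=\lfloor\log_2n\rfloor+1$. Balls are closed.

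*Clusters at scale $\rho$.* We form clusters in sweeps. At the start of a sweep, let $Y$ be the set of unclustered points. While $Y\ne\emptyset$, pick $v\in Y$ and the least integer $j\ge0$ with
$$|Y\cap\mathrm{Ball}(v,2\rho(j+1))|\le2\,|Y\cap\mathrm{Ball}(v,2\rho j)|.$$
Necessarily $j\le\log_2n$. Make $Y\cap\mathrm{Ball}(v,2\rho j)$ a cluster, and delete the larger ball from $Y$.

Each sweep clusters at least half of the remaining points, so there are at most $\chi$ sweeps. Clusters have diameter at most $4\rho\log_2n$, and clusters from the same sweep are more than $2\rho$ apart. The construction takes $O(n^2\log n)$ time.

*A partition of unity.* For each cluster $Q$, fix a point $v_Q\in Q$ and set $b_Q(v):=(1-\mathrm{dist}(v,Q)/\rho)_+$. These functions are $1/\rho$-Lipschitz. At each point, at most $\chi$ of them are nonzero, and their sum is at least 1. Let $\mu(v)$ be the probability vector proportional to $(b_Q(v))_Q$. Then
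$$\|\mu(v)-\mu(v')\|_1\le\frac{4\chi}\rho\,\mathrm{dist}(v,v'),\qquad \mu_Q(v)>0\ \Longrightarrow\ \mathrm{dist}(v,v_Q)\le5\chi\rho. \tag{11}$$

*Combining scales.* Use $\tilde O(1)$ scales $\rho_i=2^i\rho_0$, with partitions of unity $\mu^i$. Choose $5\chi\rho_0$ to be half the least nonzero distance. The last scale is at least the diameter, and there we use a single cluster, for which (11) also holds.

For clusters $Q$ and $Q'$ at scales $i$ and $i+1$, give $Z$ the column
$$v\mapsto15\chi\rho_i\,\mu^i_Q(v)\,\mu^{i+1}_{Q'}(v),$$
unless it is zero. Each row has at most $\chi^2$ nonzero entries per scale. By (11), each scale contributes at most $90\chi^2\,\mathrm{dist}(v,v')$ to $\|Z_v-Z_{v'}\|_1$. This proves parts 1 and 2.

For a 1-Lipschitz function $u$, let $u_i(v):=\sum_Q\mu_Q^i(v)\,u(v_Q)$. Then $u_0=u$, the last $u_i$ is constant, and
$$u_i-u_{i+1}=\sum_{Q,Q'}\mu^i_Q\,\mu^{i+1}_{Q'}\,\big(u(v_Q)-u(v_{Q'})\big).$$
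For each nonzero product, (11) gives $|u(v_Q)-u(v_{Q'})|\le15\chi\rho_i$. Summing over $i$ proves part 3. ∎

### C.2 Proof of Lemma 10

*The graph of stars.* Form a graph on $\mathcal S_+\cup\mathcal D$ with an edge $(D,v)$ of length $1/D(v)$ whenever $D(v)>0$. By Theorem 1, it has $\tilde O(S)$ edges, with polynomially related lengths. It is connected, because every pair has a routed transition to $\bot$. Compute its shortest-path metric in $\tilde O(S^2)$ time, and build $Z$ by Lemma 9.

For a function $u$ on the vertices, set $(\partial u)_{D,v}:=D(v)(u(v)-u(D))$. Every row of $\partial Z$ has $\tilde O(1)$ nonzero entries and $\ell_1$ norm $\tilde O(1)$. For a vector $y$ indexed by the edges, define
$$(Wy)_e:=\frac g{\Delta_e}\sum_{v\ne s_e:\ p_e(v)>0}p_e(v)\left(\frac{y_{D_{e,v},\,s_e}}{D_{e,v}(s_e)}-\frac{y_{D_{e,v},\,v}}{D_{e,v}(v)}\right).$$
Each row of $W$ involves at most $K$ stars and, by (C1), has $\ell_1$ norm at most $R$. With $h_w(s):=(Zw)(s)-(Zw)(\bot)$, we have $W\partial Zw=Mh_w$.

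*The lifted game.* Consider the payoff
$$\tilde{\mathcal L}(w,y,\theta;x,\xi):=\mathbf 1^\top h_w-\frac{\mathbf 1^\top\theta}{5|\mathcal U|}-\langle x,\ \mathbf 1+Wy-12J\theta\rangle+R\,\langle\xi,\ y-\partial Zw\rangle .$$
The minimizer chooses $\|w\|_\infty\le3$, $\theta\in[0,1]^{\mathcal U}$, and $y$ with $\sum_v|y_{D,v}|\le3$ for every $D$. The maximizer chooses $x\ge0$ and $\xi$ with $\|x\|_1+\|\xi\|_1\le4$.

Write each interval, each $\ell_1$ ball and the maximizer's set as the convex hull of its vertices. In the resulting convex weights, the game has the form of Problem 3, with $m,d=\tilde O(N)$ and $\mathrm{nnz}(C)=\tilde O(NS)$. The row for $x_e$ meets at most $K+1$ blocks and has $\ell_1$ norm $O(R+J)$. A row for a coordinate of $\xi$ meets $\tilde O(1)$ blocks and has $\ell_1$ norm $\tilde O(R)$. Thus $k=\tilde O(1)$ and $G=\tilde O(S)$.

*Recovering a solution.* Let $(\hat w,\hat y,\hat\theta;\hat x,\hat\xi)$ have duality gap at most $1/80$, and set $\hat h:=h_{\hat w}$.

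Given $x\ge0$ with $\|x\|_1\le2$, choose $\xi=W^\top x/R$. Then $\|\xi\|_1\le2$, so this choice is allowed, and
$$\tilde{\mathcal L}(\hat w,\hat y,\hat\theta;x,\xi)=\mathcal L(\hat h,\hat\theta;x).$$

Given $h\in3\mathcal H$, let $u$ equal $h$ on $\mathcal S_+$, and let $u(D)$ be a minimizing constant in $\mathrm{osc}_D(h)$. Then $y:=\partial u$ is allowed, and in particular $u$ is 3-Lipschitz. By Lemma 9, $u$ equals $Zw$ plus a constant for some $\|w\|_\infty\le3$. Hence $h_w=h$, $y=\partial Zw$, and
$$\tilde{\mathcal L}(w,y,\theta;\hat x,\hat\xi)=\mathcal L(h,\theta;\hat x).$$

These two identities give (3). To obtain (4), apply the gap bound to the comparison points $(\hat x,\hat\xi)$ and $(\hat w,\hat y,\theta)$. ∎

### C.3 Proof of Proposition 1

Take $S/2$ decision states with reward 0, and $S/4$ pairs of absorbing states. Each pair has a good state with reward 1 and a bad state with reward 0. Initially, every action at a decision state leads to a uniformly random bad state.

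At each decision state, independently *mark* one of the $SA/4$ combinations of an action and a pair, uniformly at random. For that action, move the probability $4/S$ from the bad state of the pair to its good state. The marked action has value $4/S>\epsilon$ and the others have value 0. A correct output must therefore choose every marked action.

Suppose an algorithm reads at most $q$ entries. Some decision state $s$ receives at most $2q/S$ reads in expectation. It receives more than $40q/S$ reads with probability at most $1/20$.

Compare the true run with the run that has the same coins and the same other marks, but no mark at $s$. The first $40q/S$ reads at $s$ in the unmarked run hit the mark with probability at most $160q/(S^2A)$. Outside these two events, the runs coincide. The unmarked run chooses the marked action with probability $1/A\le1/2$. Thus
$$\frac23\le\frac1{20}+\frac12+\frac{160q}{S^2A},$$
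which forces $q=\Omega(S^2A)$. ∎

### C.4 Proof of Corollary 1

All quantities here refer to the input MDP. Set $1-\gamma=\epsilon/(2H_0)$, and let $\pi^*$ attain the maxima in the optimality equation. Its discounted value satisfies
$$V^{\pi^*}=H\rho^*\mathbf 1+b^*-(1-\gamma)(I-\gamma P_{\pi^*})^{-1}P_{\pi^*}b^*\ge(H\rho^*-H_0)\mathbf 1,$$
because $(1-\gamma)(I-\gamma P_{\pi^*})^{-1}P_{\pi^*}$ is stochastic. Theorem 3 with accuracy $1/2$ returns a policy $\pi$ with $V^\pi\ge(H\rho^*-H_0-\frac12)\mathbf 1$.

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The average reward of $\pi$ is
$$P_\pi^\infty r_\pi=(1-\gamma)P_\pi^\infty V^\pi\ge(\rho^*-\epsilon)\mathbf 1.\qquad∎$$

## D External Results

We use the following theorem as a black box.

**Theorem (Saranurak and Wang, 2019).** Given a graph with $m$ edges and $\phi\in(0,1)$, a randomized algorithm runs in $O(m\log^4m/\phi)$ time and partitions the vertices. With high probability, each part induces a subgraph of conductance at least $\phi$, and $O(\phi m\log^3m)$ edges join different parts.

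The form we need is a standard consequence.

**Lemma 11.** There is a value $\lambda=1/\mathrm{polylog}(S)$ for which the following holds. The edges of any simple graph on $\mathcal S_+$ can be partitioned into $\lambda$-expanders, with each vertex in $O(\log S)$ of them. This takes $\tilde O(S^2)$ time and succeeds with probability at least $1-\delta$.

*Proof.* Choose $\phi=\Theta(1/\log^3(S+1))$ so that at most half of the edges join different parts. By Cheeger's inequality, each part with at least two vertices is a $\phi^2/2$-expander. Output these parts and recurse on the remaining edges. The recursion has depth $O(\log S)$.

To control the failure probability, check each attempt before accepting it. Count the remaining edges, and estimate the spectral gap of each part to within $\phi^2/8$ by the power method. Repeat the attempt unless at most half of the edges remain and all estimates are at least $3\phi^2/8$. With probability at least $1-\delta$, this takes $\tilde O(1)$ attempts and every accepted part is a $\lambda$-expander for $\lambda:=\phi^2/4$. ∎
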